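# Coefficient-Free Bounds on the Number of Nondominated Extreme Points of Multi-Objective Integer Programmes with Bounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programmes whose $p\ge2$ linear objectives depend on $n$ integer variables, each restricted to $q$ consecutive values. The constraints and the real objective coefficients are arbitrary. We prove that there are at most $a_p^n\,q^{n(p-1)/(p+1)}$ nondominated extreme points, where $a_p$ depends only on $p$. For $n\ge p+1$, this is attained up to a factor $2^{O_p(n)}$ that is independent of $q$. A bound of the same form holds for the number of weighted sum problems solved by dichotomic search, provided that confirmed facets are not tested again. For binary variables, we prove the bound $O_p(2^{(1-1/(7p))n})$ on the number of nondominated extreme points, and show that the order $1/p$ of the saving in the exponent is best possible. Both bounds on the number of points can fail if a continuous variable appears in the objectives.

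## 1 Introduction

Many exact methods in multi-objective integer programming begin by computing the nondominated extreme points. Przybylski, Klamroth and Lacour (2019) showed how to do this for any number $p$ of objectives by extending the dichotomic scheme of Cohon (1978) and Aneja and Nair (1979). Their complexity guarantee, like that of Bökler and Mutzel (2015), is expressed in terms of the number of points found. It does not say how large this number can be. Moreover, the search tests facets, and bounding their number by the upper bound theorem raises the number of points to the power $\lfloor p/2\rfloor$.

This paper bounds both the number of points and the number of tests in terms of the ranges of the variables alone. We consider

$$\min\{Cx : x\in X\},\qquad X\subseteq B:=\prod_{i=1}^n\{0,\dots,q_i-1\},\tag{MOIP}$$

where $p\ge2$, $C\in\mathbb R^{p\times n}$, the $q_i\ge2$ are integers, and $X$ is any nonempty subset of $B$. Variables that occur only in the constraints can be projected out. They may be continuous, and they are not counted in $n$.

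Let $Y:=CX$ be the outcome set and $\operatorname{ext}Y$ the set of vertices of $\operatorname{conv}Y$. The set $Y_{SN1}\subseteq\operatorname{ext}Y$ of *nondominated extreme points* consists of the points that uniquely minimize $\lambda^Ty$ over $Y$ for some weight $\lambda$ with positive components. Throughout, we write

$$\theta:=\frac{p-1}{p+1}.$$

**Definition 1.** A finite set $S$ is *$C$-extreme* if for every $x\in S$ there is $\lambda\in\mathbb R^p$ such that $\lambda^TCx<\lambda^TCx'$ for all $x'\in S\setminus\{x\}$.

Subsets and translates of $C$-extreme sets are $C$-extreme. Choosing one solution for each point of $\operatorname{ext}Y$ gives a $C$-extreme subset of $B$, so it suffices to bound the size of such subsets.

Our results are as follows, with positive constants $a_p,a_p',b_p,c_p$ that depend only on $p$.

- For binary variables, $|\operatorname{ext}Y|\le b_p2^{(1-1/(7p))n}$. For every box, $|\operatorname{ext}Y|\le b_p|B|^{1-1/(21p)}$ (Theorem 1).
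- For every box, $|\operatorname{ext}Y|\le a_p^n|B|^\theta$, with $a_p=e^{O(p^2)}$ (Theorem 2).
- If $n\ge p+1$ and all $q_i$ equal $q$, some instance has $|Y_{SN1}|\ge c_pn^{-p}q^{\theta n}$ (Theorem 3).
- A dichotomic search that does not repeat confirmed tests solves at most $(a_p')^n|B|^\theta$ weighted sum problems (Theorem 4).

The bounds are uniform in $n$, and therefore control the growth rate as the number of variables increases. Let $N_p(n,q)$ be the largest value of $|Y_{SN1}|$ when all $q_i$ equal $q$, and let $e_p(q):=\limsup_{n\to\infty}\frac1n\log_qN_p(n,q)$. Then

$$1-\frac2{p+1}\ \le\ e_p(q)\ \le\ \min\Big\{1-\frac2{p+1}+\frac{O(p^2)}{\ln q},\ \ 1-\frac1{21p}\Big\}.$$

Thus $e_p(q)$ tends to $(p-1)/(p+1)$ as $q\to\infty$, and $1-e_p(q)=\Theta(1/p)$ uniformly in $q\ge2$. We do not determine $e_p(q)$ exactly for a given $q$.

Section 2 reviews the bi-objective case and the obstacles to its extension. Section 3 presents the related results from geometry. The new bounds are proved in Section 4 and are then applied to dichotomic search.

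## 2 The bi-objective case and difficulties in its extension

### 2.1 Known bounds for two objectives

Carstensen (1983) showed that bi-objective binary programmes can have superpolynomially many nondominated extreme points. Kortenkamp et al. (1997) gave exponential lower and upper bounds on the largest number of vertices of a planar projection of a 0/1 polytope. The standard lower bound uses a parabola.

**Example 1.** Let $t$ and $s$ be nonnegative integers written with $k$ and $2k$ binary variables respectively. Minimize $(-t,s)$ subject to
$$s\ge(2j+1)t-j(j+1),\qquad j=0,\dots,2^k-1.$$
These constraints say that $s\ge t^2$. There are $2^k=2^{n/3}$ nondominated extreme points.

The example also shows the limits of our setting. If $s$ is a single continuous variable, every value of $t$ still gives an extreme point, so the trivial bound on the number of integer assignments is attained. The same holds if $t$ is written in base $q$. With the objectives $(t,-t)$, all outcomes are supported and nondominated, so the restriction to extreme points is also needed.

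For $p=2$, the set $Y_{SN1}$ lies on the graph of a strictly convex function. Its nonzero differences are therefore distinct. The bound of Cohen et al. (2001) on binary codes with this property gives $e_2(2)\le0.5753$, which is better than Theorem 1 in this particular case. Eisenbrand et al. (2008) give a related bound for planar Minkowski sums.

### 2.2 Difficulties with more objectives

For $p\ge3$, differences can repeat many times. For any finite $A\subset\mathbb R$, the points $(u,v,u^2+v^2)$ with $u,v\in A$ are in convex position, although they form a full Minkowski sum of two sets. See also Swanepoel and Valtr (2010).

One can instead split the binary variables into $p+1$ groups. A $C$-extreme set contains no product of $p+1$ pairs, because a projection of a $(p+1)$-cube to $\mathbb R^p$ loses a vertex. The theorem of Erdős (1964) on hypergraphs without such products then gives $e_p(2)\le1-2^{-p}/(p+1)$. This saving is exponentially small in $p$. We are not aware of an earlier bound with a saving that is an inverse polynomial in $p$.

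## 3 Related results from geometry

### 3.1 The bound by Andrews (1963)

A full-dimensional lattice polytope of volume $V$ in $\mathbb R^d$ has $O_d(V^{(d-1)/(d+1)})$ vertices. Bárány and Larman (1998) extended this to faces of all dimensions.

In the outcome space, this bound requires integer data and grows with the size of $C$. In the decision space, it gives $O_n(|B|^{(n-1)/(n+1)})$, which saves less than a factor $q^2$ when all ranges equal $q$. Theorem 2 combines the exponent of the outcome space with the size of the decision space. Its proof does not use Andrews' theorem.

### 3.2 The lemma by Bárány and Valtr (1998)

The following case of the same-type lemma will be applied to weights.

**Proposition 1** (Bárány and Valtr, 1998). *For each $d\ge1$ there is $\gamma_d\in(0,1]$ with the following property. Let $Z_1,\dots,Z_{d+1}\subset\mathbb R^d$ be disjoint nonempty finite sets whose union is in general position. Then there are subsets $Z_j'\subseteq Z_j$ with $|Z_j'|\ge\gamma_d|Z_j|$ such that all tuples in $Z_1'\times\dots\times Z_{d+1}'$ have the same orientation.*

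By Bukh and Vasileuski (2023, Theorem 1), one can take $\gamma_d=2^{-O(d^3\log d)}$ for $d\ge2$.

### 3.3 The bound by Regev and Stephens-Davidowitz (2024)

A Euclidean lattice is *stable* if it has determinant 1 and all its sublattices have determinant at least 1. Its *covering radius* is the largest distance from a point of its span to the lattice.

**Proposition 2** (Regev and Stephens-Davidowitz, 2024; Klartag and Lehec, 2025). *There is an absolute constant $c$ such that every stable lattice of rank $m$ has covering radius at most $c\sqrt m$.*

Regev and Stephens-Davidowitz (2024, Section 6) prove this under the hypothesis that the isotropic constants of convex bodies are uniformly bounded. Klartag and Lehec (2025, Theorem 1.2) prove that hypothesis.

## 4 New bounds

We write $H$ for Shannon entropy, with natural logarithms unless stated otherwise. We repeatedly use Gibbs' inequality: if $g>0$ and $\sum_zg(z)\le\Gamma$, then $H(\zeta)\le\ln\Gamma-\mathbb E\ln g(\zeta)$.

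### 4.1 Binary variables

The proof has two steps. We first find $p$ large sets of extreme solutions that share no nonzero difference. We then show that such sets cannot all be dense in the cube.

**Lemma 1.** *There is $b_p=2^{O(p^3\log p)}$ such that every nonempty $C$-extreme set $S$ has subsets $S_1,\dots,S_p$, each of size at least $|S|/b_p$, with*
$$\bigcap_{j=1}^p(S_j-S_j)=\{0\}.\tag{1}$$

*Proof.* Put $b_p:=4p/\gamma_{p-1}$. If $|S|<2p$, take singletons. Assume now that $|S|\ge2p$.

For each $x\in S$, the weights in Definition 1 form a nonempty open cone. We can thus choose such a weight $\lambda(x)$ with last component $\pm1$. After replacing $C$ by $-C$ if necessary, this component is $1$ for at least half of $S$. By openness, these weights can be chosen distinct and in general position in the hyperplane $\lambda_p=1$.

Split the corresponding solutions into $p$ groups of size at least $\lfloor|S|/(2p)\rfloor\ge|S|/(4p)$, and apply Proposition 1 to their weights. This gives sets $S_j$ of the required size such that $\det(\lambda(x^1),\dots,\lambda(x^p))$ has the same nonzero sign for all choices of $x^j\in S_j$. By multilinearity, any vectors $\mu^j\in\operatorname{conv}\lambda(S_j)$, $j=1,\dots,p$, are linearly independent.

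Suppose that $u\ne0$ satisfies $u=x^j-\bar x^j$ with $x^j,\bar x^j\in S_j$ for every $j$. Then
$$\lambda(x^j)^TCu<0<\lambda(\bar x^j)^TCu.$$
Hence $Cu\ne0$, and each $\operatorname{conv}\lambda(S_j)$ contains a vector $\mu^j$ orthogonal to $Cu$. This contradicts their independence. ∎

For $p=2$, condition (1) describes uniquely decodable codes for the binary adder channel. Lemma 2 gives a bound whose constant does not depend on $p$. Its proof uses a coupling built one coordinate at a time, in the manner of Marton (1986).

**Lemma 2.** *If nonempty sets $S_1,\dots,S_p\subseteq\{0,1\}^n$ satisfy (1), then*
$$\sum_{j=1}^p\big(n-\log_2|S_j|\big)\ge\frac n7.$$

*Proof.* In this proof, entropy is measured in bits. Let $h$ be the binary entropy function. For $b\in[-1,1]$, put
$$\Delta(b):=1-h\Big(\frac{1+b}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}.$$
Since $\Delta(1)=1$, the series gives $b^2/(2\ln2)\le\Delta(b)\le b^2$.

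We generate random vectors $\xi^j\in S_j$ and a record $W=(W_1,\dots,W_n)$. At step $i$, consider the elements of $S_j$ that agree with $\xi^j$ in the first $i-1$ coordinates. Let $(1+b_{ij})/2$ be the proportion of them whose $i$-th coordinate is 1. Set
$$\beta_i:=\max_jb_{ij}^2,\qquad\sigma_i:=\sum_jb_{ij}^2,\qquad s_i:=\frac{1-\beta_i}2.$$
Then proceed as follows.

- With probability $s_i$, draw one fair bit, assign it to all of $\xi^1_i,\dots,\xi^p_i$, and record $W_i:=*$.
- Otherwise, draw the bits $\xi^j_i$ independently, with probability $\frac12\big(1+b_{ij}/(1-s_i)\big)$ of being 1, and record $W_i:=(\xi_i^1,\dots,\xi_i^p)$.

These probabilities are valid because $1-s_i=(1+\beta_i)/2\ge\sqrt{\beta_i}$. Given the past, $\xi^j_i=1$ has probability $(1+b_{ij})/2$. Therefore $\xi^j$ is uniform on $S_j$, and the chain rule gives
$$\sum_i\mathbb E\,\Delta(b_{ij})=n-\log_2|S_j|.\tag{2}$$

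If two runs have the same record, the difference between their values of $\xi^j$ is the same for all $j$. By (1), this difference is zero. So $W$ determines the entire run, including the unrecorded fair bits, and
$$H(W)=\sum_i\big(H(W_i\mid\text{the run before step }i)+\mathbb Es_i\big).$$

Define a probability law by $\rho(*)=1/2$ and $\rho(w)=2^{-p-1}$ for $w\in\{0,1\}^p$. Gibbs' inequality gives $H(W)\le-\sum_i\mathbb E\log_2\rho(W_i)$. Consequently
$$\sum_i\mathbb Es_i\le\sum_i\mathbb EK_i,\tag{3}$$
where $K_i$ is the relative entropy, with respect to $\rho$, of the law of $W_i$ given the run before step $i$. Explicitly,
$$K_i=\Delta(\beta_i)+(1-s_i)\sum_j\Delta\Big(\frac{b_{ij}}{1-s_i}\Big)\le\beta_i^2+\frac{2\sigma_i}{1+\beta_i}.$$
We have $\beta_i\le\sigma_i$, and $\beta+2/(1+\beta)\le2$ for $\beta\in[0,1]$. Hence
$$\frac12-s_i+K_i\le\sigma_i\Big(\frac12+\beta_i+\frac2{1+\beta_i}\Big)\le\frac52\sigma_i.$$
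Take expectations and sum over $i$. By (3) and (2),
$$\frac n2\le\frac52\sum_i\mathbb E\sigma_i\le5\ln2\sum_j\big(n-\log_2|S_j|\big).$$
The claim follows from $10\ln2<7$. ∎

The two lemmas give the first main result.

**Theorem 1.** *If $X\subseteq\{0,1\}^n$, then $|\operatorname{ext}Y|\le b_p\,2^{(1-1/(7p))n}$. Every instance of (MOIP) satisfies $|\operatorname{ext}Y|\le b_p|B|^{1-1/(21p)}$.*

*Proof.* For a nonempty $C$-extreme set $S\subseteq\{0,1\}^n$, Lemmas 1 and 2 give $p\big(n-\log_2(|S|/b_p)\big)\ge n/7$. This is the first statement.

For the second, put $\varepsilon:=1/(7p)$. Let $m_i$ be the number of ones in the binary expansion of $q_i$. Partition $\{0,\dots,q_i-1\}$ into $m_i$ intervals whose sizes $q_{i1},\dots,q_{im_i}$ are powers of two. Each product of such intervals is the image of a binary cube under an affine map that is injective on the cube. The first statement therefore applies to each product. Summing and using concavity,
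$$|\operatorname{ext}Y|\le b_p\prod_i\sum_lq_{il}^{1-\varepsilon}\le b_p\prod_im_i^{\varepsilon}q_i^{1-\varepsilon}.$$
Finally, $q_i\ge2^{m_i}-1\ge m_i^{3/2}$, so the $i$-th factor is at most $q_i^{1-\varepsilon/3}$. ∎

### 4.2 General integer variables

To obtain the exponent $\theta$, we subdivide the boundary of $\operatorname{conv}Y$ into caps. Each cap is refined until its solutions are concentrated on translates of a lattice of lower rank, and we then use induction on the rank. Refining until lattice points become degenerate is an idea familiar from Bombieri and Pila (1989). The main difficulty here is to lose only a factor independent of $n$ in each of up to $n$ induction steps. We achieve this by working with entropy and variance.

We identify a quadratic form $Q$ with its matrix, and write $\operatorname{Var}_Q\xi:=\mathbb E\,Q(\xi-\mathbb E\xi)$. Let $\Lambda$ be a lattice of rank $r$, with $Q$ positive definite on its span. We write $\det_Q\Lambda$ for the volume of a fundamental cell, with value 1 if $r=0$.

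A sublattice $\Lambda'$ is *primitive* if $\Lambda'=\Lambda\cap\operatorname{span}\Lambda'$. The quotient $\Lambda/\Lambda'$ is then identified with the $Q$-orthogonal projection of $\Lambda$ along $\operatorname{span}\Lambda'$, and $\det_Q\Lambda=\det_Q\Lambda'\cdot\det_Q(\Lambda/\Lambda')$. For $r\ge1$, define
$$\delta(Q):=\max\{\det\nolimits_Q(\Lambda/\Lambda'):\Lambda'\ne\Lambda\text{ primitive}\}.$$

The quotients of $\Lambda$ are the duals of the primitive sublattices of the dual lattice. A lattice has only finitely many sublattices with determinant below a given bound, so the maximum is attained. The function $\delta$ is continuous: if $e^{-2\varepsilon}Q\preceq Q'\preceq e^{2\varepsilon}Q$, then each of the determinants changes by a factor of at most $e^{r\varepsilon}$.

**Definition 2.** The pair $(\Lambda,Q)$ is *fine* if $r=0$ or $\delta(Q)\le1$.

A lattice is stable exactly when it is fine and has determinant 1. Lemma 3 bounds the cost of revealing the image of a solution in a stable quotient.

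**Lemma 3.** *There is an absolute constant $\kappa$ such that every finitely supported random vector $\zeta$ in a stable lattice of rank $m$, with form $Q$, satisfies $H(\zeta)\le\kappa m+\operatorname{Var}_Q\zeta$.*

*Proof.* Let $o:=\mathbb E\zeta$. The Voronoi cell of the origin has volume 1, and by Proposition 2 its points $v$ satisfy $Q(v)\le c^2m$. For every lattice point $z$ and every such $v$,
$$e^{-Q(z-o)}\le e^{c^2m}e^{-Q(z+v-o)/2}.$$
Integrating over the cell and summing over $z$ gives $\sum_ze^{-Q(z-o)}\le e^{c^2m}(2\pi)^{m/2}$. Gibbs' inequality proves the claim with $\kappa:=c^2+\frac12\ln(2\pi)$. ∎

Lemma 4 constructs the caps. It uses the device of Dudley (1974), which follows the outer normals to a surrounding surface.

**Lemma 4.** *Let $T\subset\mathbb R^d$, $d\ge1$, be a finite set in convex position, and let $\eta$ be a random vector in $T$ with covariance matrix $I$. There are partitions $\mathcal P_0,\mathcal P_1,\dots$ of $T$, each refining the previous one, and positive definite forms $R_{k,\tau}$ for $\tau\in\mathcal P_k$, with the following properties.*

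1. *Every cell has diameter at most 1.*
2. *We have $\det R_{k,\tau}\ge4^{k(d+1)}$. Every random vector with values in $\tau$ has variance at most $80d^2$ with respect to $R_{k,\tau}$.*
3. *Consider any partition of $T$ into cells $\tau\in\mathcal P_{k(\tau)}$, where the level $k(\tau)$ may depend on the cell. The cell $\boldsymbol\tau$ that contains $\eta$ satisfies*
$$H(\boldsymbol\tau)\le(d-1)\ln2\cdot\mathbb E\,k(\boldsymbol\tau)+\kappa_d,\qquad\kappa_d:=\kappa d+4d^2+\ln(2d).$$

*Proof.* We may assume that $\mathbb E\eta=0$. Cut $\mathbb R^d$ into half-open grid cubes of side $d^{-1/2}$.

For $y\in T$, choose a unit vector $\nu(y)$ with $\nu(y)^T(y-y')\ge0$ for all $y'\in T$. Let $o$ be the centre of the grid cube containing $y$. Let
$$\varphi(y)=y+t(y)\nu(y)$$
be the point where the ray from $y$ in direction $\nu(y)$ leaves $o+[-2,2]^d$. Since $\|y-o\|\le1/2$, we have $t(y)\ge1$.

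Assign $y$ to one facet of $o+[-2,2]^d$ that contains $\varphi(y)$. Subdivide each of the $2d$ facets dyadically. At level $k$, a facet is partitioned into $2^{k(d-1)}$ boxes of side $4\cdot2^{-k}$, and these partitions are nested. Two points of $T$ belong to the same cell of $\mathcal P_k$ if they have the same grid cube, the same facet and the same box of level $k$. Property 1 is immediate.

For property 2, fix $y\in\tau$ and put
$$R_{k,\tau}(v):=4^k\|v\|^2+16^k(\nu(y)^Tv)^2.$$
Its determinant is at least $4^{k(d-1)}16^k=4^{k(d+1)}$. For $y'\in\tau$, let $v:=y-y'$ and $w:=t(y)\nu(y)-t(y')\nu(y')$. The choice of the normals gives $v^Tw\ge\nu(y)^Tv\ge0$. Therefore
$$\|v\|^2+2\nu(y)^Tv\le\|v+w\|^2=\|\varphi(y)-\varphi(y')\|^2\le16d\,4^{-k}.$$
It follows that $R_{k,\tau}(y-y')\le16d+64d^2\le80d^2$, which implies the variance bound.

For property 3, the grid cube of $\eta$ has index $z=\lfloor\sqrt d\,\eta\rfloor$, and $\mathbb E\|z\|^2\le2d^2+2d\le4d^2$. Lemma 3, applied to $\mathbb Z^d$, gives $H(z)\le\kappa d+4d^2$. Distinct cells of the partition with the same grid cube and facet correspond to disjoint dyadic boxes. Hence, within one grid cube,
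$$\sum_\tau2^{-k(\tau)(d-1)}\le2d.$$
Gibbs' inequality gives $H(\boldsymbol\tau\mid z)\le\ln(2d)+(d-1)\ln2\cdot\mathbb Ek(\boldsymbol\tau)$. Adding the two bounds completes the proof. ∎

One level of refinement thus costs $d-1$ bits of entropy, while the volume of the associated ellipsoid shrinks by a factor of about $2^{d+1}$. Proposition 3 turns this ratio into the exponent $\theta$.

**Proposition 3.** *There is $A_p=O(p^2)$ with the following property. Let $(\Lambda,Q)$ be fine of rank $r$, let $C:\operatorname{span}\Lambda\to\mathbb R^p$ be linear, and let $\xi$ be a random vector whose support is a $C$-extreme subset of $\Lambda$. Then*
$$H(\xi)\le-\theta\ln\det\nolimits_Q\Lambda+\operatorname{Var}_Q\xi+A_pr.$$

*Proof.* Put $A_p:=\kappa+\kappa_p+(p+1)\ln2+80p^2$. We use induction on $r$. If $\xi$ is constant, the claim holds because $\det_Q\Lambda\le1$. This covers $r=0$.

Otherwise, the affine hull of the support of $C\xi$ has dimension $d$ with $1\le d\le p$. Compose $C$ with a linear map to $\mathbb R^d$ that is injective on this hull. We can choose it so that the resulting map $\tilde C$ gives a random vector $\eta:=\tilde C\xi$ with covariance $I$. The support $T$ of $\eta$ is in convex position, and we apply Lemma 4 to it. Since $\tilde C$ is surjective, the matrix
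$$G:=\tilde CQ^{-1}\tilde C^T$$
is positive definite.

*Step 1: the stopping rule.* For $y\in T$, let $\tau_k(y)$ be its cell in $\mathcal P_k$. Define $R^y(-1):=0$ and $R^y(k):=R_{k,\tau_k(y)}$ for integers $k\ge0$. Interpolate linearly between consecutive integers, and put
$$Q^y(s):=Q+\tilde C^TR^y(s)\tilde C\qquad(s\ge-1).$$
We claim that for every integer $k\ge0$ and every $s\in[k-1,k]$,
$$\ln\frac{\det_{Q^y(s)}\Lambda}{\det_Q\Lambda}=\frac12\ln\det\big(I+R^y(s)G\big)\ge(k-1)(d+1)\ln2-\frac12\operatorname{tr}G^{-1}.\tag{4}$$
The equality is Sylvester's determinant identity. For $k=0$, the left side is nonnegative and the right side is negative. For $k\ge1$, the concavity of $\ln\det$ and Lemma 4(2) give $\det R^y(s)\ge4^{(k-1)(d+1)}$. The inequality then follows from $\det(I+RG)\ge\det R\det G$ and $\ln\det G\ge-\operatorname{tr}G^{-1}$.

The continuous function $s\mapsto\delta(Q^y(s))$ is at most 1 at $s=-1$, and tends to infinity by (4). Let $s(y)$ be the first value of $s$ at which it equals 1, and let $k(y):=\max\{0,\lceil s(y)\rceil\}$.

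All points of $\tau_{k(y)}(y)$ have the same path of forms on $[-1,k(y)]$, and hence the same stopping value. The cells $\tau_{k(y)}(y)$ therefore partition $T$. On each such cell $\tau$, the level $k(\tau):=k(y)$ and the form $Q_\tau:=Q^y(s(y))$ are well defined. Let $\boldsymbol\tau$ be the cell containing $\eta$.

Since $\theta<1$ and $\theta(d+1)\ge d-1$, inequality (4) and Lemma 4(3) give
$$H(\boldsymbol\tau)-\theta\,\mathbb E\ln\det\nolimits_{Q_{\boldsymbol\tau}}\Lambda\le-\theta\ln\det\nolimits_Q\Lambda+\kappa_d+(d+1)\ln2+\tfrac12\operatorname{tr}G^{-1}.\tag{5}$$

*Step 2: reduction of the rank.* Fix a cell $\tau$, and let $\xi_\tau$ have the law of $\xi$ given $\boldsymbol\tau=\tau$. In this step, projections, determinants and variances refer to $Q_\tau$.

Because $\delta(Q_\tau)=1$, there is a primitive sublattice $\Lambda'$ of rank $r-m$, with $m\ge1$, such that $\det(\Lambda/\Lambda')=1$. Every quotient of $\Lambda/\Lambda'$ is a quotient of $\Lambda$, so $\Lambda/\Lambda'$ is stable. Moreover, $\det\Lambda'=\det\Lambda$. The lattice $\Lambda'$ is fine, since $\det(\Lambda'/\Lambda'')=\det(\Lambda/\Lambda'')\le1$ for every primitive $\Lambda''\subseteq\Lambda'$.

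Let $P$ be the orthogonal projection along $\operatorname{span}\Lambda'$. Lemma 3 gives
$$H(P\xi_\tau)\le\kappa m+\operatorname{Var}(P\xi_\tau).$$
Given $P\xi_\tau$, the vector $\xi_\tau$ lies in a $C$-extreme subset of a translate of $\Lambda'$. By induction,
$$H(\xi_\tau\mid P\xi_\tau)\le-\theta\ln\det\Lambda+\mathbb E\operatorname{Var}(\xi_\tau\mid P\xi_\tau)+A_p(r-m).$$
By orthogonality,
$$\mathbb E\operatorname{Var}(\xi_\tau\mid P\xi_\tau)\le\operatorname{Var}(\xi_\tau-P\xi_\tau)=\operatorname{Var}\xi_\tau-\operatorname{Var}(P\xi_\tau).$$
Adding these bounds, and using $m\ge1$ and $A_p\ge\kappa$, we obtain
$$H(\xi_\tau)\le-\theta\ln\det\nolimits_{Q_\tau}\Lambda+\operatorname{Var}_{Q_\tau}\xi_\tau+A_pr-(A_p-\kappa).\tag{6}$$

*Step 3: the variance.* The form $R^y(s(y))$ is a convex combination of the zero form and of forms attached to cells that contain $\tau$. Lemma 4(2) thus gives
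$$\operatorname{Var}_{Q_\tau}\xi_\tau\le\operatorname{Var}_Q\xi_\tau+80d^2.$$
Cells have diameter at most 1, so $\operatorname{Cov}(\eta\mid\boldsymbol\tau)\preceq\frac14I$. Hence $\operatorname{Cov}(\mathbb E[\eta\mid\boldsymbol\tau])\succeq\frac34I$. We also have $Q\succeq\tilde C^TG^{-1}\tilde C$, because $Q^{-1/2}\tilde C^TG^{-1}\tilde CQ^{-1/2}$ is an orthogonal projection. Therefore
$$\operatorname{Var}_Q\big(\mathbb E[\xi\mid\boldsymbol\tau]\big)\ge\tfrac34\operatorname{tr}G^{-1}.$$
The law of total variance now yields
$$\sum_\tau\Pr(\boldsymbol\tau=\tau)\operatorname{Var}_{Q_\tau}\xi_\tau\le\operatorname{Var}_Q\xi-\tfrac34\operatorname{tr}G^{-1}+80d^2.\tag{7}$$

Finally, $H(\xi)=H(\boldsymbol\tau)+H(\xi\mid\boldsymbol\tau)$. Average (6) over $\tau$ and insert (5) and (7). The terms in $\operatorname{tr}G^{-1}$ have a negative sum. The remaining constants add up to
$$\kappa_d+(d+1)\ln2+80d^2-(A_p-\kappa)\le0.$$
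This completes the induction. ∎

We now apply Proposition 3 to the box.

**Theorem 2.** *Every instance of (MOIP) satisfies*
$$|\operatorname{ext}Y|\le a_p^n\,|B|^{(p-1)/(p+1)},\qquad a_p:=e^{A_p+1/4}.$$

*Proof.* Take $\Lambda=\mathbb Z^n$ and $Q=\operatorname{diag}(q_1^{-2},\dots,q_n^{-2})$, so that $\det_Q\Lambda=1/|B|$. The dual lattice is isometric to $q_1\mathbb Z\times\dots\times q_n\mathbb Z$. Its sublattices have integer Gram matrices, and hence determinant at least 1. So $(\Lambda,Q)$ is fine.

Let $\xi$ be uniform on a $C$-extreme set $S\subseteq B$. Then $H(\xi)=\ln|S|$ and $\operatorname{Var}_Q\xi\le n/4$. Proposition 3 gives the result. ∎

### 4.3 A lower bound

We replace the parabola of Example 1 by a paraboloid. The Chinese remainder theorem allows us to treat every $n\ge p+1$, whether or not $p+1$ divides $n$.

**Theorem 3.** *Let $p\ge2$, $q\ge2$ and $n\ge p+1$, and let $\ell$ be the $p$-th prime. There are $X\subseteq\{0,\dots,q-1\}^n$ and an integer matrix $C$ such that*
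$$|Y_{SN1}|\ge\ell^{1-p}\,n^{-p}\,q^{n(p-1)/(p+1)}.$$

*Proof.* Put $m:=n-p$ and $L:=q^{n/(p+1)}\ge q$. For $j<p$, let $M_j$ be the largest power of the $j$-th prime that is at most $L/q$. Let $M_p$ be the largest power of $\ell$ that is at most $L^2/q$. The value 1 is allowed. These numbers are pairwise coprime, and
$$\prod_jM_j\le q^m,\qquad qM_j>L/\ell\quad(j<p),\qquad qM_p>L^2/\ell.$$
For $w\in\{0,\dots,q-1\}^m$ and $z\in\mathbb Z^p$, define
$$t_j(w,z):=\sum_{i=0}^{m-1}(q^i\bmod M_j)\,w_i+M_jz_j,\qquad j=1,\dots,p.$$

Every integer vector $t$ with $0\le t_j<qM_j$ for all $j$ is attained. Indeed, choose an integer in $[0,q^m)$ that is congruent to $t_j$ modulo $M_j$ for all $j$, and let $w$ be its digits in base $q$. Solving for $z_j$ gives an integer with $-mq<z_j<q$.

In particular, we can attain $t=(u,\|u\|^2)$ for every $u\in\mathbb Z^{p-1}$ with $0\le u_j<L/\ell$, since then $\|u\|^2<(p-1)L^2/\ell^2\le L^2/\ell$. There are at least $(L/\ell)^{p-1}$ such vectors $u$. Choose one solution $(w,z)$ for each.

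The vector $\lfloor z/q\rfloor$ takes at most $(m+1)^p\le n^p$ values. So a fraction of at least $n^{-p}$ of the chosen solutions lies in one translate of $\{0,\dots,q-1\}^n$. Let $X$ consist of these solutions, and take the objectives $(-t_1,\dots,-t_{p-1},t_p)$.

For the weight $(2u,1)$, the solution belonging to $u'$ has value $\|u'-u\|^2-\|u\|^2$. This is uniquely minimized at $u'=u$, and remains so when the weight is perturbed slightly to make all its components positive. Translating $X$ into the box completes the proof. ∎

The proof remains valid if $X$ is enlarged to all points of that translate with $t_p\ge\sum_{j<p}t_j^2$. Binary expansion and the usual linearization of products express this constraint with auxiliary variables that do not occur in the objectives. The lower bound is thus attained by integer linear programmes of size polynomial in $n$ and $\log q$.

### 4.4 Complexity of dichotomic search

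We describe the search in a form that covers any order of exploration and any choice among optimal solutions. It maintains a set $S\subseteq Y$, together with a fixed set $Y_M$ of at most $p$ dummy points, which may be empty.

An iteration selects an inequality $\lambda^Ty\ge\alpha$ that is valid for $S\cup Y_M$. Its hyperplane must be spanned by points of $S\cup Y_M$ and contain a point of $S$. The search then minimizes $\lambda^Ty$ over $Y$. If the minimum is below $\alpha$, the point returned is added to $S$. Otherwise the halfspace is *confirmed*, and we require that it is not selected again.

With this convention, the main loops of all three algorithms of Przybylski et al. (2019) have this form. Theorem 4 shows that the power $\lfloor p/2\rfloor$ does not enter the worst-case exponent of $|B|$.

**Theorem 4.** *On every instance of (MOIP), such a search solves at most $(a_p')^n|B|^{(p-1)/(p+1)}$ weighted sum problems, where $a_p'$ depends only on $p$. If $X\subseteq\{0,1\}^n$, it solves $O_p((p+1)^n)$ of them.*

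*Proof.* Let $f$ be the number of nonempty faces of $\operatorname{conv}Y$, including $\operatorname{conv}Y$ itself.

Suppose that an iteration adds a point in the relative interior of a face $F$. Then all of $F$ is optimal for the current weight, with value below $\alpha$. So $F$ contained no earlier point of $S$. It follows that at most $f$ iterations add a point.

A confirmed hyperplane supports $\operatorname{conv}Y$ in a nonempty face. It is spanned by this face and by the dummy points that it contains. Allowing for both orientations, at most $2^{p+1}f$ halfspaces are confirmed. The search therefore solves at most $(2^{p+1}+1)f$ problems.

It remains to bound $f$. Fix $k<\dim\operatorname{conv}Y$. For each $k$-dimensional face $F$, choose $k+1$ affinely independent vertices, and let $x_F$ be the sum of one solution for each. Then $Cx_F/(k+1)$ lies in the relative interior of $F$, and so in no other $k$-dimensional face. Weights that expose the faces show that the vectors $x_F$ are distinct and form a $C$-extreme set.

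These vectors lie in $\prod_i\{0,\dots,p(q_i-1)\}$. Theorem 2 gives
$$f\le1+p\,(pa_p)^n|B|^\theta.$$
For binary variables, counting the points of this box gives $f\le1+p(p+1)^n$. ∎

Algorithm `Dummy_Dichotomy` needs one further weighted sum problem for its initialization. Algorithm `Bd_Dichotomy` treats each subset of the objectives once, which multiplies the bound by at most $2^p$. Both therefore satisfy Theorem 4 after adjusting the constants.

Conversely, a method that obtains each nondominated extreme point as the answer to a weighted sum problem must solve at least $|Y_{SN1}|$ such problems. For equal ranges $q$ and $n\ge p+1$, Theorems 3 and 4 thus show that the worst-case number of problems solved by dichotomic search is $q^{n(p-1)/(p+1)}$, up to a factor $2^{O_p(n)}$ independent of $q$.

## 5 Conclusion

For linear objectives in bounded integer variables, the exponent $(p-1)/(p+1)$ governs the worst-case number of nondominated extreme points and the worst-case number of weighted sum problems in dichotomic search. This holds up to a constant factor per variable that depends only on $p$, whatever the constraints and objective coefficients. For binary variables and fixed $p$, the largest number of nondominated extreme points is $2^{(1-\Theta(1/p))n}$ as $n$ grows.

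Two questions remain open for binary variables. The first is the value of $p(1-e_p(2))$, which we have placed between $1/7$ and $2$. The second is whether dichotomic search can need more than $2^n$ weighted sum problems for some fixed $p$ and arbitrarily large $n$.
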